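\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calB}{\mathcal{B}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{A Short Proof of Data-Dependent Regret and Feasibility\\
for Online Gradient Descent with Polyak Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner can respect a convex constraint without ever projecting onto the feasible set, by following each gradient step with a projection onto one half-space. \citet{zhang2026}, refining \citet{hutchinson2025}, bounded the regret of this method in terms of the observed gradients and a negative Polyak correction, and bounded its constraint value in every round. We prove that theorem, with the same assumptions and constants, from one short lemma in place of five. The longest part of the earlier proof is an error bound for the constraint. We obtain it by minimizing the constraint over a ball and then moving along a chord, which removes the need for a constraint qualification, normal cones of sublevel sets, and monotonicity of the subdifferential. Regret and feasibility then follow by evaluating one projection inequality at two points.
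\end{abstract}

\section{Introduction}
\label{sec:intro}

In constrained online convex optimization (OCO), a learner faces convex costs $f_1,\dots,f_T$ one at a time and competes with the best fixed point of $\calX=\{x:g(x)\le0\}$. When $g$ encodes a safety requirement, its value matters in each round and not only on average. Projected online gradient descent (OGD) is always feasible and has $O(\sqrt T)$ regret \citep{zinkevich2003}, but a projection onto $\calX$ can be expensive.

\citet{hutchinson2025} showed that it suffices to project onto a linearization of a slightly tightened constraint, an operation they call a Polyak feasibility step. \citet[Theorem~1]{zhang2026} kept their feasibility guarantee and sharpened their regret bound to
\[
\Reg_T\le\frac{2R^2}{\eta}+\frac{\eta}{2}\calG_T-\frac{1}{2\eta}\calP_T+\frac{G_f\rho}{\sigma}T,
\]
where $\calG_T$ sums the squared gradient norms and $\calP_T$ sums the squared lengths of the Polyak steps.

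This paper gives a simpler proof of both parts of Zhang's theorem. The main obstacle is a mismatch of levels. Subgradients of $g$ are assumed to be large only where $g=-\epsilon$, whereas the algorithm aims at the level $-\rho\ge-\epsilon$. Zhang's proof projects onto both sublevel sets, verifies Slater's condition, writes both residuals as multiples of subgradients, and compares these by monotonicity. We use one subgradient, at level $-\epsilon$, to show that a certain chord of $g$ is steep. That chord crosses every intermediate level, so nothing has to be proved about subgradients at level $-\rho$. Table~\ref{tab:comparison} lists what is saved.

\begin{table}[t]
\centering
\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}. Both also use the basic properties of projections, the OGD telescoping sum, and a geometric series.}
\label{tab:comparison}
\begin{tabular}{lll}
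\toprule
& \citet{zhang2026} & This paper\\
\midrule
Supporting lemmas & five & one\\
Nearest points in the error bound & two & one\\
Subdifferential calculus & normal cone formula, twice & optimality on a ball, once\\
Slater's condition & derived and used & not used\\
Monotonicity of $\partial g$ & used & not used\\
Cases $\rho<\epsilon$ and $\rho=\epsilon$ & separate & together\\
Contraction of the Polyak step & separate expansion & same inequality as regret\\
\bottomrule
\end{tabular}
\end{table}

The contribution lies in the proof, and has two parts.
\begin{itemize}[leftmargin=*]
\item \textbf{The error bound from a ball and a chord (Lemma~\ref{lem:error}).} The point of a sublevel set nearest to an outside point $x$ also minimizes $g$ over a ball around $x$. Optimality over a ball needs no constraint qualification, and the definition of convexity does the rest.
\item \textbf{One inequality for both guarantees (Theorem~\ref{thm:main}).} Inequality~\eqref{eq:master} contains a free point $z$. The point after the gradient step gives the regret bound, and the point before it gives the feasibility bound.
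\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{Constrained online convex optimization.}
\citet{mahdavi2012} studied constraints that need only hold cumulatively. They already tighten the constraint, assume a lower bound on its gradient along a level set, and bound the cost of tightening by a Lagrangian argument (their Theorem~7). The works closest to ours are \citet{hutchinson2025} and \citet{zhang2026}. Their proofs share one plan: a half-space projection property, an error bound, a contraction lemma, and a recursion. Table~\ref{tab:comparison} refers to Zhang's proof, the only earlier proof of the refined theorem that we know. It does not cover the appendix of Hutchinson and Alizadeh, which we have not examined.

\paragraph{Polyak-type feasibility steps.}
The step and its linear convergence under an error bound go back to \citet{polyak1969}. \citet{nedic2011} interleaves such steps with gradient steps in offline problems. Our feasibility argument borrows from \citet{hutchinson2025} the idea of comparing the projections of the points before and after the gradient step, and it arrives at their recursion.

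\paragraph{Error bounds for convex inequalities.}
The statement of Lemma~\ref{lem:error} is known. On the bounding ball it is Lemma~1 of \citet{hutchinson2025} and Lemma~2 of \citet{zhang2026}. It also follows from general theory, by extending the subgradient bound to all higher levels and applying a slope criterion based on Ekeland's principle; see \citet{aze2004} and \citet[Theorem~6 and Proposition~12]{nguyen2017}. We invoke none of these results, but both of our devices have classical origins. \citet{lewis1998} characterize error bounds by the growth of $g$ in directions normal to a sublevel set, and moving along a segment toward a strictly feasible point is the argument of \citet{robinson1975}. Here the segment ends at the nearest point of $\{g\le-\epsilon\}$, which produces exactly the required constant.

\paragraph{Data-dependent and adaptive regret bounds.}
The telescoping argument is that of \citet{zinkevich2003}. Keeping $\calG_T$ and $\calP_T$ in it, for this algorithm, is due to \citet{zhang2026}. So is the adaptive variant below, whose step sizes follow \citet{auer2002} and \citet{duchi2011}.

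\section{Problem Setup}
\label{sec:setup}

\subsection{Notation}

Norms are Euclidean, $\calB$ is the closed unit ball of $\R^d$, and $[a]_+=\max(a,0)$. Projection onto a nonempty closed convex set $C$ is written $\Pi_C$. The constraint $g:\R^d\to\R$ is convex, hence continuous and subdifferentiable everywhere. We set $\calX_a=\{x:g(x)\le-a\}$ and $\calX=\calX_0$.

\subsection{Protocol}

In round $t=1,\dots,T$ the learner plays $x_t$ and pays $f_t(x_t)$, where $f_t:\R^d\to\R$ is convex. It then sees $\nabla f_t(x_t)$, the value $g(x_t)$, and an arbitrary $s_t\in\partial g(x_t)$.

\subsection{Assumptions}

The hypotheses are those of \citet{zhang2026}. All of $R,G_f,G_g,\sigma,\epsilon$ are positive constants.

\begin{assumption}\label{asm:bounded}
The set $\calX$ lies in $R\calB$.
\end{assumption}
\begin{assumption}\label{asm:gradf}
Each cost satisfies $\norm{\nabla f_t}\le G_f$ on $R\calB$.
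\end{assumption}
\begin{assumption}\label{asm:gradg}
Subgradients of $g$ at points of $R\calB$ have norm at most $G_g$.
\end{assumption}
\begin{assumption}\label{asm:lower}
The function $g$ takes the value $-\epsilon$, and wherever it does, all its subgradients have norm at least $\sigma$.
\end{assumption}

These imply $\sigma\le G_g$. Thus $\gamma=1-\sigma^2/G_g^2$ lies in $[0,1)$ and $\xi=1-\sqrt\gamma$ is positive. We read $\gamma^0$ as $1$ even if $\gamma=0$.

\subsection{Performance Metrics}

Let $x^\star$ minimize $\sum_t f_t$ over the compact set $\calX$. We bound the regret $\Reg_T=\sum_{t=1}^T\bigl(f_t(x_t)-f_t(x^\star)\bigr)$ and each individual value $g(x_t)$.

\section{Algorithm}
\label{sec:algorithm}

Fix a tightening parameter $\rho\in[0,\epsilon]$ and define
\[
\ell_t(z)=g(x_t)+s_t^\top(z-x_t)+\rho,\qquad H_t=\{z:\ell_t(z)\le0\}.
\]
The subgradient inequality says that $\ell_t\le g+\rho$. With Assumptions~\ref{asm:bounded} and~\ref{asm:lower}, this gives
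\begin{equation}\label{eq:contain}
\emptyset\ne\calX_\rho\subseteq H_t\cap R\calB .
\end{equation}

\begin{algorithm}[ht]
\caption{OGD with Polyak feasibility steps \citep{hutchinson2025}}
\label{alg:pfs}
\begin{algorithmic}[1]
\REQUIRE $x_1\in R\calB$, $\rho\in[0,\epsilon]$, step sizes $\eta_t>0$
\FOR{$t=1,\dots,T$}
\STATE Play $x_t$ and observe $\nabla f_t(x_t)$, $g(x_t)$, $s_t$
\STATE $y_t\leftarrow x_t-\eta_t\nabla f_t(x_t)$
\STATE $x_{t+1}\leftarrow\Pi_{R\calB}\bigl(\Pi_{H_t}(y_t)\bigr)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line~4 is the usual update. Indeed, $\Pi_{H_t}(y)=y-[\ell_t(y)]_+s_t/\norm{s_t}^2$ when $s_t\ne0$. When $s_t=0$, the function $\ell_t$ is constant, so the nonempty set $H_t$ is all of $\R^d$. The data-dependent quantities are
\[
\delta_t=\dist(y_t,H_t)^2,\qquad
\calP_T=\sum_{t=1}^T\delta_t,\qquad
\calG_T=\sum_{t=1}^T\norm{\nabla f_t(x_t)}^2 .
\]

\section{Main Results}
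\label{sec:main}

\subsection{Regret and Feasibility with a Fixed Step Size}

\begin{theorem}[{\citealp[Theorem~1]{zhang2026}}]
\label{thm:main}
Under Assumptions~\ref{asm:bounded}--\ref{asm:lower}, for any $x_1\in R\calB$, $\rho\in[0,\epsilon]$ and constant step size $\eta_t=\eta>0$, Algorithm~\ref{alg:pfs} has the following guarantees.

(I) Regret:
\[
\Reg_T\le\frac{2R^2}{\eta}+\frac{\eta}{2}\calG_T-\frac{1}{2\eta}\calP_T+\frac{G_f\rho}{\sigma}T .
\]

(II) Feasibility: every iterate satisfies
\[
g(x_t)\le G_g\gamma^{(t-1)/2}\dist(x_1,\calX_\rho)+\frac{\eta G_gG_f}{\xi}-\rho .
\]
\end{theorem}

For example, if $g(x_1)\le-\alpha$ with $0<\alpha\le\epsilon$, take $\rho=\alpha/\sqrt T$ and $\eta=\xi\rho/(G_fG_g)$. The right side of (II) vanishes, so every action is feasible, and the regret is $O(\sqrt T)$.

\subsection{Adaptive Step Sizes}

The estimates for a single round hold for any step size. They therefore also give Zhang's result for the adaptive variant, AdaOGD-PFS.

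\begin{theorem}[{\citealp[Theorem~2]{zhang2026}}]
\label{thm:adaptive}
In the setting of Theorem~\ref{thm:main}, use instead $\eta_t=c/\sqrt{S_t}$, where $S_t=\epsilon_0+\sum_{i<t}\norm{\nabla f_i(x_i)}^2$ and $c,\epsilon_0>0$. Then (II) holds with $\eta=c/\sqrt{\epsilon_0}$, and
\[
\Reg_T\le\Bigl(\frac{2R^2}{c}+c\Bigr)\sqrt{\calG_T+\epsilon_0}
+\frac{cG_f^2}{2\sqrt{\epsilon_0}}-\sum_{t=1}^T\frac{\delta_t}{2\eta_t}+\frac{G_f\rho}{\sigma}T .
\]
\end{theorem}

\section{Proof Overview}
\label{sec:overview}

Grow a ball around a point $x\notin\calX_\rho$ until it touches $\calX_\epsilon$. The contact point minimizes $g$ on the ball, so it has a subgradient pointing at $x$. The chord of $g$ from $x$ to that point therefore descends at rate at least $\sigma$. Since $g$ lies below its chords, it reaches $-\rho$ within distance $(g(x)+\rho)/\sigma$ of $x$. This is Lemma~\ref{lem:error}.

Next, projecting a point $z$ onto $H_t$ lowers its squared distance to every point of $\calX_\rho$ by at least $\dist(z,H_t)^2$. At $z=y_t$ this quantity is the Polyak correction $\delta_t$. At $z=x_t$ the lemma shows that it is at least $(1-\gamma)\dist(x_t,\calX_\rho)^2$, which is the contraction. Appendix~\ref{app:proofs} contains the complete proofs.

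\section{Conclusion}

The regret and feasibility guarantees for OGD with Polyak steps follow from one error bound and one projection inequality. The error bound needs a single subgradient, because a chord carries the estimate from one level to another. The Polyak correction and the contraction toward feasibility are the same Pythagorean term, measured after and before the gradient step.

\appendix

\section{Proofs}
\label{app:proofs}

We use two textbook facts about a nonempty closed convex set $C\subseteq\R^d$.
\begin{itemize}[leftmargin=2.5em]
\item[(P)] \emph{Projection.} The map $\Pi_C$ is $1$-Lipschitz, and $\norm{\Pi_C(z)-u}^2\le\norm{z-u}^2-\dist(z,C)^2$ for all $z\in\R^d$ and $u\in C$ \citep[Proposition~4.16]{bauschke2017}.
\item[(O)] \emph{First-order optimality.} If $w$ minimizes a convex function $g:\R^d\to\R$ over $C$, then some $s\in\partial g(w)$ satisfies $s^\top(z-w)\ge0$ for all $z\in C$ \citep[Theorem~27.4]{rockafellar1970}.
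\end{itemize}

\subsection{Lemma~\ref{lem:error}: The Error Bound}

\begin{lemma}
\label{lem:error}
Under Assumption~\ref{asm:lower}, every $x\in\R^d$ and $\rho\in[0,\epsilon]$ satisfy
$\sigma\dist(x,\calX_\rho)\le[g(x)+\rho]_+$.
\end{lemma}

\begin{proof}
We may assume $g(x)>-\rho$. Let $w=\Pi_{\calX_\epsilon}(x)$, and let $C$ be the closed ball with center $x$ and radius $r=\norm{x-w}>0$. The interior of $C$ misses $\calX_\epsilon$, so $g\ge-\epsilon$ on $C$ by continuity. Hence $g(w)=-\epsilon$ and $w$ minimizes $g$ over $C$. The subgradient $s$ given by (O) has $\norm s\ge\sigma$ by Assumption~\ref{asm:lower}. Taking $z=x-rs/\norm s$ in (O) yields
\[
g(x)+\epsilon\;\ge\;s^\top(x-w)\;\ge\;r\norm s\;\ge\;\sigma r .
\]
Now put $\theta=(g(x)+\rho)/(g(x)+\epsilon)\in(0,1]$. By convexity,
$g\bigl(x+\theta(w-x)\bigr)\le g(x)-\theta(g(x)+\epsilon)=-\rho$.
Therefore $\sigma\dist(x,\calX_\rho)\le\theta\sigma r\le\theta(g(x)+\epsilon)=g(x)+\rho$.
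\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
All the $x_t$ lie in $R\calB$. For $u\in\calX_\rho$ and $z\in\R^d$, the inclusion~\eqref{eq:contain}, fact (P), and the triangle inequality through $\Pi_{H_t}(z)$ give
\begin{equation}\label{eq:master}
\norm{x_{t+1}-u}\;\le\;\norm{\Pi_{H_t}(y_t)-u}\;\le\;\norm{y_t-z}+\sqrt{\norm{z-u}^2-\dist(z,H_t)^2}\,.
\end{equation}

\textbf{(I)} Take $z=y_t$ and $u=\Pi_{\calX_\rho}(x^\star)$. Then $\norm{x_{t+1}-u}^2\le\norm{y_t-u}^2-\delta_t$. Substituting $y_t=x_t-\eta\nabla f_t(x_t)$ and using the convexity of $f_t$, we get
\begin{equation}\label{eq:round}
f_t(x_t)-f_t(u)\le\nabla f_t(x_t)^\top(x_t-u)
\le\frac{\norm{x_t-u}^2-\norm{x_{t+1}-u}^2-\delta_t}{2\eta}+\frac\eta2\norm{\nabla f_t(x_t)}^2 .
\end{equation}
Since $g(x^\star)\le0$, Lemma~\ref{lem:error} gives $f_t(u)-f_t(x^\star)\le G_f\norm{u-x^\star}\le G_f\rho/\sigma$. Add this to~\eqref{eq:round}, sum over $t$, and use $\norm{x_1-u}\le2R$.

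\textbf{(II)} Write $d_t=\dist(x_t,\calX_\rho)$. The affine function $\ell_t$ is $G_g$-Lipschitz, equals $g(x_t)+\rho$ at $x_t$, and is nonpositive on $H_t\supseteq\calX_\rho$. (For the last iterate $x_{T+1}$, define it with any subgradient.) Together with Lemma~\ref{lem:error}, this gives
\begin{equation}\label{eq:chain}
\sigma d_t\;\le\;[g(x_t)+\rho]_+\;\le\;G_g\dist(x_t,H_t)\;\le\;G_gd_t .
\end{equation}
Take $z=x_t$ and $u=\Pi_{\calX_\rho}(x_t)$ in~\eqref{eq:master}. Since $\dist(x_t,H_t)\ge\sigma d_t/G_g$,
\[
d_{t+1}\;\le\;\eta G_f+\sqrt{d_t^2-\sigma^2d_t^2/G_g^2}\;=\;\eta G_f+\sqrt\gamma\,d_t .
\]
Summing the geometric series gives $d_t\le\gamma^{(t-1)/2}d_1+\eta G_f/\xi$. Finally, $g(x_t)\le G_gd_t-\rho$ by~\eqref{eq:chain}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}

\begin{proof}
The proof of (II) uses the step size only through $\norm{y_t-x_t}\le\eta G_f$, which now holds with $\eta=c/\sqrt{\epsilon_0}$.

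Inequality~\eqref{eq:round} holds with $\eta_t$ in place of $\eta$, and we sum it as \citet{zhang2026} does. Because $1/\eta_t$ is nondecreasing and $\norm{x_t-u}\le2R$, summation by parts bounds the distance terms by $2R^2/\eta_T\le(2R^2/c)\sqrt{S_{T+1}}$. For $b_t=\norm{\nabla f_t(x_t)}^2=S_{t+1}-S_t\le G_f^2$ we have
\[
\frac{b_t}{\sqrt{S_t}}
=\frac{b_t}{\sqrt{S_{t+1}}}+b_t\Bigl(\frac1{\sqrt{S_t}}-\frac1{\sqrt{S_{t+1}}}\Bigr)
\le2\bigl(\sqrt{S_{t+1}}-\sqrt{S_t}\bigr)+G_f^2\Bigl(\frac1{\sqrt{S_t}}-\frac1{\sqrt{S_{t+1}}}\Bigr).
\]
Thus the gradient terms total at most $c\sqrt{S_{T+1}}+cG_f^2/(2\sqrt{\epsilon_0})$. The terms $-\delta_t/(2\eta_t)$ are kept, and passing from $u$ to $x^\star$ again costs at most $G_f\rho T/\sigma$. Since $S_{T+1}=\calG_T+\epsilon_0$, the bound follows.
\end{proof}

\end{document}
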